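# On the maximization of convex quadratic functions on polytopes within a factor $O(\sqrt{n\log m})$

Claude

*Autonomous unpublished manuscript*

**Abstract** Global maximizers of a convex function are characterized by a first-order condition imposed at every point of a level set. We show what finitely many well chosen points can certify. Let the feasible set be a polytope in $\mathbb R^n$ given by $m$ inequalities, and let the objective be the squared Euclidean norm of an affine map of rank $r\le n$. We construct in polynomial time at most $m+2$ test directions which certify optimality within a factor $O(\sqrt{r\log m})$. This yields a deterministic polynomial-time algorithm with the same ratio for every convex quadratic function of rank $r$. The ratio previously known to us for general polytopes is linear in $r$ up to a logarithm. We also obtain the ratios $O(r^{2/3}\log^{1/3}m)$ for arbitrary quadratic functions of rank $r$, measured relative to their range, and $O(r^{3/4}\log^{1/4}m)$ for seminorms.

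**Keywords** Global maximization · Level set · Normal cone · Quadratic programming · Approximation algorithm

## 1 Introduction

We study the problem

$$(P)\qquad \text{maximize } f(x)\ \text{ subject to } x\in C:=\{x\in\mathbb R^n\mid \langle a_i,x\rangle\le b_i,\ i=1,\dots,m\},$$

where $C$ is bounded. Let $f$ be convex and differentiable, and let $\bar x\in C$ satisfy $f(\bar x)>\inf f$. By a theorem of Strekalovski [21], $\bar x$ solves $(P)$ if and only if

$$\nabla f(y)\in N(C,y)\qquad\forall y\in[f=f(\bar x)],\tag{1}$$

where $N(C,y):=\{v\mid\langle v,x-y\rangle\le0\ \ \forall x\in C\}$. Hiriart-Urruty and Ledyaev [13] extended this criterion to certain nonconvex functions. Zălinescu [24] derived it, along with most of its variants, from conditions on subdifferentials of normal type.

Checking (1) at one point $y$ amounts to solving one linear program, and a violation produces a feasible point better than $\bar x$. Algorithms based on (1) therefore replace the level set by a finite subset (see, e.g., Enkhbat [9]). The criterion itself does not say how to choose this subset, or what has been proved once the finite test is passed.

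Problem $(P)$ is NP-hard even for the Euclidean norm (Bodlaender et al. [5]), and it is hard to approximate (Bellare and Rogaway [4], Brieden [6]). So one has to ask for approximate optimality. For $\rho\ge1$ we call $\bar x\in C$ a *$\rho$-solution* if

$$\max_C f-\min_C f\le\rho\,\bigl(f(\bar x)-\min_C f\bigr).$$

When $f\ge0$ on $C$ this implies $\max_Cf\le\rho f(\bar x)$.

Let $f$ be quadratic with a Hessian of rank $r$. For convex $f$, the method of Brieden et al. [7] gives $\rho=O(r/\log r)$, and they show that this is optimal for convex bodies in $\mathbb R^r$ given by an oracle. Nemirovski et al. [17] obtained $O(\log m)$ for inequalities which are symmetric about a common center. For general inequalities we know of no improvement on the exponent in the oracle bound. For indefinite $f$, the classical ratio is $O(n^2)$ (Vavasis [22]; see also Ye [23] and Fu et al. [10]). The barycentric spanners of Awerbuch and Kleinberg [2], combined with Lemma 5 below, reduce it to $O(r)$, and they give $O(r)$ for seminorms as well.

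The purpose of this paper is to lower these exponents by choosing the test points in (1) from the constraints. For $f(x)=\|Lx-c\|^2$ and any integer $k\ge1$, we find at most $m^k+2$ points of the level set such that the validity of (1) at these points implies

$$\max_Cf\le\Bigl(1+8\sqrt{r(\lceil\log_2m\rceil+5)/k}\Bigr)f(\bar x)$$

(Theorem 3). The case $k=1$ gives the ratio $O(\sqrt{r\log m})$ in polynomial time for all convex quadratic functions (Theorem 6). The same construction leads to $O(r^{3/4}\log^{1/4}m)$ for seminorms (Theorem 9) and to $O(r^{2/3}\log^{1/3}m)$ for nonconvex quadratic functions (Theorem 10). Each is an improvement by a power of $r$ as long as $\log m\le r^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Since $n$ does not enter the ratios, they also apply to projections of polytopes with $m$ facets.

## 2 Optimality conditions in the convex quadratic case

From now on $C$ is bounded and has nonempty interior. For the approximation results the latter is no restriction, because one can pass to the affine hull of $C$. We set

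$$s_i(x):=b_i-\langle a_i,x\rangle,\qquad \ell:=\lceil\log_2m\rceil+5 .$$

The norm $\|\cdot\|$ is Euclidean, $B$ is the unit ball of $\mathbb R^r$, and $L$ is an $r\times n$ matrix of rank $r\ge1$. All data are rational. Unless a running time is specified, *one can compute* means in deterministic time polynomial in the binary length of the data. We use freely the polynomial solvability of linear programs, with optimal vertices and dual solutions [11].

Let $z\in\mathbb R^n$ and $S\in\mathbb R^{n\times r}$. We call the pair $(z,S)$ *admissible* if $z+SB\subset C$, that is,

$$\|S^Ta_i\|\le s_i(z)\qquad(i=1,\dots,m).$$

The admissible pairs form a compact convex set. This set is invariant under $S\mapsto SU$ for orthogonal $U$.

The first result encloses $L(C)$ in the convex hull of $m$ points whose spread is controlled by an ellipsoid inscribed in $C$. It resembles John's description of the ellipsoid of maximal volume, with a trace in place of the determinant.

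**Proposition 1** *One can compute an admissible pair $(z,S)$ with $\nu:=\operatorname{tr}(LS)>0$, and points $w,q_1,\dots,q_m\in\mathbb R^r$, such that*

$$L(C)\subset\operatorname{conv}\{q_1,\dots,q_m\},\qquad\|q_i-w\|\le2\nu\quad(i=1,\dots,m).\tag{2}$$

*In particular, the vectors $p_i:=2(q_i-w)$ satisfy*

$$L(C-C)\subset\operatorname{conv}\{\pm p_1,\dots,\pm p_m\},\qquad\|p_i\|\le4\nu.\tag{3}$$

*Proof* We first replace the Euclidean norm by a polyhedral one. By [1], one can construct a family $\Xi$ of $O(r^2)$ vectors of $\{-1,1\}^r$ such that any four coordinates of a random member are independent uniform signs. Put

$$\psi(y):=\frac2{|\Xi|}\sum_{\xi\in\Xi}|\langle\xi,y\rangle| .$$

The mean of $\langle\xi,y\rangle^2$ over $\Xi$ is $\|y\|^2$, and the mean of $\langle\xi,y\rangle^4$ is at most $3\|y\|^4$. By Hölder's inequality, the mean of $|\langle\xi,y\rangle|$ lies between $\|y\|/\sqrt3$ and $\|y\|$. Hence $\|y\|\le\psi(y)\le2\|y\|$.

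Consider the problem

$$\text{maximize }\operatorname{tr}(LS)\quad\text{subject to}\quad\langle a_i,z\rangle+\psi(S^Ta_i)\le b_i\quad(i=1,\dots,m).$$

With one additional variable for each $|\langle a_i,S\xi\rangle|$, this is a linear program of polynomial size. Its feasible pairs are admissible, so its value $\nu$ is finite. Taking $z\in\operatorname{int}C$ and $S=\varepsilon L^T$ with small $\varepsilon>0$ shows that $\nu>0$. Let $(z,S)$ be optimal.

An optimal dual solution consists of numbers $\lambda_i\ge0$ and $\theta_{i\xi}\in[-\lambda_i,\lambda_i]$ such that the vectors $v_i:=\frac2{|\Xi|}\sum_\xi\theta_{i\xi}\,\xi$ satisfy

$$\sum_i\lambda_ia_i=0,\qquad\sum_iv_ia_i^T=L,\qquad\sum_i\lambda_ib_i=\nu.\tag{4}$$

From $\|v_i\|^2\le\lambda_i\psi(v_i)\le2\lambda_i\|v_i\|$ we get $\|v_i\|\le2\lambda_i$.

Set $w:=\sum_ib_iv_i$ and $q_i:=w-\nu v_i/\lambda_i$, with $q_i:=w$ if $\lambda_i=0$. Then $\|q_i-w\|\le2\nu$. For $x\in C$, the numbers $\mu_i(x):=\lambda_is_i(x)/\nu$ are nonnegative, and by (4) their sum is $1$. Again by (4),

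$$\sum_i\mu_i(x)q_i=w-\sum_is_i(x)v_i=\sum_i\langle a_i,x\rangle v_i=Lx .$$

This proves (2). Finally, $L(x-x')=\frac12\sum_i\mu_i(x)p_i-\frac12\sum_i\mu_i(x')p_i$ for $x,x'\in C$, which gives (3). $\square$

A polytope with few facets extends far beyond an inscribed ellipsoid in most directions. The next lemma is a deterministic version of the random sign argument used for this purpose in [17].

**Lemma 2** *Let $(z_0,S_0)$ and $(z_1,S_1)$ be admissible, and let $A$ be an $r\times r$ matrix with $\operatorname{tr}A>0$. One can compute $\xi\in\{-1,1\}^r$ such that $|\langle\xi,A\xi\rangle|\ge\frac12\operatorname{tr}A$ and*

$$z_j+tS_j\xi\in C\qquad\text{for }j\in\{0,1\},\ |t|\le1/(2\sqrt\ell).$$

*Proof* Let $h_1,\dots,h_{2m}$ be the vectors $S_j^Ta_i/s_i(z_j)$. If $s_i(z_j)=0$, then $S_j^Ta_i=0$ and we take the zero vector. Thus $\|h_i\|\le1$. Put $G(\xi):=\langle\xi,A\xi\rangle$ and

$$\Phi(\xi):=G(\xi)^2\Bigl(1-(4\ell)^{-\ell}\sum_{i=1}^{2m}\langle h_i,\xi\rangle^{2\ell}\Bigr).$$

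Let $\xi$ be uniform on $\{-1,1\}^r$. Bonami's inequality for polynomials of degree at most two [18, Chap. 9] states that $\mathbb EG^4\le81(\mathbb EG^2)^2$. The even moments of a sum of signs are bounded by the Gaussian ones, so

$$\mathbb E\langle h_i,\xi\rangle^{4\ell}\le1\cdot3\cdots(4\ell-1)\le(2\ell)^{2\ell}.$$

The Cauchy–Schwarz inequality now gives $\mathbb E[G^2\langle h_i,\xi\rangle^{2\ell}]\le9(2\ell)^\ell\,\mathbb EG^2$. Since $2^\ell\ge32m$ and $\mathbb EG=\operatorname{tr}A$,

$$\mathbb E\Phi\ge(1-18m2^{-\ell})\,\mathbb EG^2\ge\tfrac14(\operatorname{tr}A)^2>0 .$$

Any $\xi$ with $\Phi(\xi)\ge\mathbb E\Phi$ therefore satisfies $|G(\xi)|\ge\frac12\operatorname{tr}A$ and $|\langle h_i,\xi\rangle|\le2\sqrt\ell$ for all $i$. These are the required properties.

To find such a $\xi$, fix its coordinates one at a time without decreasing the conditional expectation of $\Phi$. These expectations can be computed exactly. Indeed, $G^2$ is a linear combination of at most $r^4$ monomials $\prod_j\xi_j^{e_j}$. The expectation of such a monomial times $\langle h_i,\xi\rangle^{2\ell}$ is $(2\ell)!$ times the coefficient of $t^{2\ell}$ in

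$$\prod_{j=1}^r\mathbb E\bigl[\xi_j^{e_j}\exp(th_{ij}\xi_j)\bigr].$$

This remains true when some coordinates are fixed, and the coefficient is found by multiplying truncated power series. $\square$

Let now $f(x):=\|Lx-c\|^2$ and $\alpha>0$. For $d\in\mathbb R^r\setminus\{0\}$ choose any $y_\alpha(d)$ with $Ly_\alpha(d)-c=\sqrt\alpha\,d/\|d\|$. This point belongs to $[f=\alpha]$. Because $\nabla f(y)=2L^T(Ly-c)$, we have

$$\nabla f(y_\alpha(d))\in N(C,y_\alpha(d))\iff\langle d,Lx-c\rangle\le\sqrt\alpha\,\|d\|\quad\forall x\in C.\tag{5}$$

The following finite version of (1) is our main result. We write

$$\rho_k:=1+8\sqrt{r\ell/k}.$$

**Theorem 3** *Let $f(x)=\|Lx-c\|^2$ and let $k\ge1$ be an integer. In time polynomial in $m^k$ and the length of the data, one can compute a set $D_k\subset\mathbb R^r\setminus\{0\}$ of at most $m^k+2$ vectors with the following property. If $\alpha>0$ and*

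$$\nabla f(y)\in N(C,y)\qquad\forall y\in\{y_\alpha(d)\mid d\in D_k\},\tag{6}$$

*then $\max_Cf\le\rho_k\alpha$. If (6) fails, then $\max_Cf>\alpha$.*

*Proof* The last assertion follows from (5) and the Cauchy–Schwarz inequality, for any choice of $D_k$.

Take $(z,S)$, $\nu$, $w$ and $q_i$ from Proposition 1. Apply Lemma 2 with both pairs equal to $(z,S)$ and with $A=LS$, obtaining $\xi$. Let $D_k$ consist of $\xi$, $-\xi$ and the nonzero vectors of the form

$$\frac{q_{i_1}+\dots+q_{i_k}}k-c,\qquad i_1,\dots,i_k\in\{1,\dots,m\}.\tag{7}$$

Assume (6). The points $x^\pm:=z\pm S\xi/(2\sqrt\ell)$ belong to $C$. Using (5) for $d=\pm\xi$ we obtain

$$\frac\nu{2\sqrt\ell}\le\frac{|\langle\xi,LS\xi\rangle|}{\sqrt\ell}=|\langle\xi,Lx^+-Lx^-\rangle|\le2\sqrt{\alpha r}.$$

Thus

$$\nu\le4\sqrt{r\ell\alpha}.\tag{8}$$

Fix $x\in C$ and put $u:=Lx-c$. By (2), $Lx=\sum_i\mu_iq_i$ for a probability vector $\mu$. Draw $i_1,\dots,i_k$ independently with law $\mu$, and let $d$ be the vector (7). Then $\mathbb Ed=u$, and

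$$\mathbb E\|d\|^2=\|u\|^2+\frac1k\sum_i\mu_i\|q_i-Lx\|^2\le\|u\|^2+\frac1k\sum_i\mu_i\|q_i-w\|^2\le f(x)+\frac{4\nu^2}k .$$

By (5), every outcome satisfies $\langle d,u\rangle\le\sqrt\alpha\|d\|$ (trivially so if $d=0$). Taking expectations,

$$f(x)=\mathbb E\langle d,u\rangle\le\sqrt\alpha\,\bigl(f(x)+4\nu^2/k\bigr)^{1/2}.$$

Hence $f(x)(f(x)-\alpha)\le4\alpha\nu^2/k$, and so $f(x)\le\alpha+2\nu\sqrt{\alpha/k}$. By (8), the right-hand side is at most $\rho_k\alpha$. $\square$

Since $\rho_k\to1$, the sufficiency of (1) for these functions is recovered as $k\to\infty$. The averaging in (7) is Maurey's empirical method [19].

For $k=1$, relations (2) and (8) alone would give only the ratio $O(r\ell)$. It is the test in the directions $q_i-c$ which takes the square root of this ratio. Two earlier ideas are close to this step. Selvi et al. [20] bound $(P)$ by means of affine decision rules and obtain feasible points from directions read off from the rule; we know of no worst-case ratio for their procedure. Guth et al. [12] improve the approximation of the $2\to q$ norm of a matrix by testing its rows.

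**Remark 1** The test directions must depend on $C$. Let $f=\|\cdot\|^2$ on $\mathbb R^r$, let $D$ be any fixed nonempty finite set of unit vectors, and suppose that $t:=\sqrt{2\ln(2|D|)/r}\le\frac12$. By Hoeffding's inequality, some $u\in\{\pm r^{-1/2}\}^r$ satisfies $\langle d,u\rangle\le t$ for all $d\in D$. Let $C$ be a simplex which contains the segment $[0,u]$ and lies within distance $t$ of it. Then $\bar x:=2tu$ passes the test in all directions of $D$, although

$$\max_Cf\ge\frac r{8\ln(2|D|)}\,f(\bar x).$$

For a symmetric $n\times n$ matrix $Q$ we set

$$\beta(Q):=\max\{|\langle x-x',Q(x-x')\rangle|\mid x,x'\in C\}.$$

**Corollary 4** *Within the time bound of Theorem 3 one can compute:*

(i) *a vertex $\bar x$ of $C$ with $\max_{x\in C}\|Lx-c\|^2\le\rho_k\|L\bar x-c\|^2$;*

(ii) *for a positive semidefinite $Q$ of rank $r$, vertices $x,x'$ of $C$ with $\beta(Q)\le16\rho_k\langle x-x',Q(x-x')\rangle$.*

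*Proof* (i) For each $d\in D_k$ find a vertex $x_d$ maximizing $\langle d,Lx\rangle$ on $C$. Let $\bar x$ be the one with the largest value $\alpha:=\|L\bar x-c\|^2$. For all $x\in C$ and $d\in D_k$,

$$\langle d,Lx-c\rangle\le\langle d,Lx_d-c\rangle\le\sqrt\alpha\,\|d\|.$$

Moreover $\alpha>0$, because $\pm\xi\in D_k$ and $\langle\xi,Lx\rangle$ is not constant on $C$. So (6) holds and Theorem 3 applies.

(ii) Symmetric Gaussian elimination gives $Q=L^T\Delta L$ with $L$ of rank $r$ and $\Delta$ positive diagonal. After scaling the rows of $L$ by powers of $2$, we may assume that $\|Lu\|^2\le\langle u,Qu\rangle\le4\|Lu\|^2$ for all $u$. Take any vertex $x'$, and let $x$ be given by (i) with $c=Lx'$. Then

$$\beta(Q)\le16\max_{y\in C}\|L(y-x')\|^2\le16\rho_k\|L(x-x')\|^2\le16\rho_k\langle x-x',Q(x-x')\rangle.\qquad\square$$

To deal with linear terms we use an elementary lemma which needs no convexity.

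**Lemma 5** *Let $f(x)=\langle x,Qx\rangle+\langle g,x\rangle$ with $Q$ symmetric, and let $\rho\ge1$. Given $x,x'\in C$ with $\beta(Q)\le\rho\,|\langle x-x',Q(x-x')\rangle|$, one can compute a $32\rho$-solution of $(P)$.*

*Proof* Put $\Omega:=\max_Cf-\min_Cf$, $\beta:=\beta(Q)$ and $z:=(x+x')/2$. Let $x^+$ maximize $\langle\nabla f(z),\cdot\rangle$ on $C$. Let $\bar x$ be the best of the four points $x,x',z,x^+$.

On $C$, the function $f$ differs from its linearization at $z$ by at most $\beta$. Therefore $f(x^+)\ge\max_Cf-2\beta$. If $\beta\le\Omega/8$, it follows that $f(\bar x)-\min_Cf\ge\frac34\Omega$.

Suppose that $\beta>\Omega/8$. We have

$$f(x)+f(x')-2f(z)=\tfrac12\langle x-x',Q(x-x')\rangle,$$

so one of $f(x)$, $f(x')$ differs from $f(z)$ by at least $\beta/(4\rho)$. Thus $f(\bar x)-\min_Cf\ge\beta/(4\rho)\ge\Omega/(32\rho)$. $\square$

Corollary 4(ii) and Lemma 5 together give the next result.

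**Theorem 6** *Let $f$ be a convex quadratic function whose Hessian has rank $r\ge1$. One can compute an $O(\sqrt{r\log m})$-solution of $(P)$. More generally, for every $k\ge1$, an $O\bigl(1+\sqrt{(r\log m)/k}\bigr)$-solution can be found in time polynomial in $m^k$ and the length of the data.*

In particular, the Euclidean diameter of a polytope in $\mathbb R^n$ given by $m$ inequalities can be approximated in polynomial time within a factor $O((n\log m)^{1/4})$; apply Corollary 4(ii) with $Q=I$. The optimal factor for bodies given by an oracle has order $(n/\log n)^{1/2}$ [7].

## 3 Maximization of seminorms

In this section and the next we write $K:=L(C-C)$. This is a symmetric polytope in $\mathbb R^r$, and a linear function is maximized on it by solving two linear programs on $C$. Every point of $K$ that we compute will come with a representation $L(x-x')$, where $x,x'\in C$.

We first choose coordinates in $\mathbb R^r$ by means of an inscribed ellipsoid of nearly maximal projected volume. Such ellipsoids were considered by Zhen and den Hertog [25].

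**Lemma 7** *One can compute an invertible matrix $T$ such that, after replacing $L$ by $T^{-1}L$, one has an admissible pair $(z_0,S_0)$ with $LS_0=I$ and vectors $p_1,\dots,p_m$ with*

$$K\subset\operatorname{conv}\{\pm p_1,\dots,\pm p_m\},\qquad\|p_i\|\le20r.\tag{9}$$

*The pair and the vectors can be computed as well.*

*Proof* By polar decomposition, the maximum of $|\det(LS)|$ over admissible pairs is attained with $LS$ symmetric and positive semidefinite. Consider the set of triples $(z,S,t)$ such that $(z,S)$ is admissible, $LS$ is symmetric positive semidefinite, and $0\le t\le\det(LS)^{1/r}$.

This is a convex body in the rational subspace where $LS$ is symmetric, and membership of rational points is decidable in polynomial time. For an interior point $z$ of $C$ and small $\varepsilon,t>0$, it contains a relative ball around $(z,\varepsilon L^T,t)$. The center and radius of this ball, and the radius of a ball containing the body, can be chosen of polynomial length.

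On such a body the ellipsoid method maximizes a linear function to accuracy $\eta$ in time polynomial in the data and $\log(1/\eta)$ [11, Sect. 4.3]. A small move toward the center makes the output exactly feasible. Maximizing $t$, we obtain an admissible $(z_0,S_0)$ for which $T:=LS_0$ has at least half the maximal determinant.

Replace $L$ by $T^{-1}L$. Then $LS_0=I$, and $|\det(LS)|\le2$ for every admissible $(z,S)$. Given such a pair, choose an orthogonal $U$ for which $R:=LSU$ is symmetric positive semidefinite. Note that $\operatorname{tr}(LS)\le\operatorname{tr}R$. The pair $\frac r{r+1}(z_0,S_0)+\frac1{r+1}(z,SU)$ is admissible, whence

$$2\ge\Bigl(\frac r{r+1}\Bigr)^r\det\Bigl(I+\frac Rr\Bigr)\ge\frac1e\Bigl(1+\frac{\operatorname{tr}R}r\Bigr).$$

So $\operatorname{tr}(LS)\le5r$ for all admissible pairs, and (9) follows from (3). $\square$

We call $L$ *normalized* once this replacement has been made. In that case the unit vectors $e_j=L((z_0+S_0e_j)-z_0)$ belong to $K$.

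The next lemma is the usual determinant argument for rounding (see Khachiyan [16]), in a form suited to our tests.

**Lemma 8** *Let $L$ be normalized and let $\theta\ge0$ be rational. Suppose that a polynomial-time procedure assigns to each rational positive definite matrix $W$ a finite set $\mathcal T(W)$ of points $L(x-x')$, with $x,x'$ vertices of $C$. Then one can compute a finite set $X\subset K$ and a positive definite matrix $M\in\operatorname{conv}\{uu^T\mid u\in X\}$ such that $W:=\theta I+M$ satisfies*

$$\langle u,W^{-1}u\rangle\le5r\qquad\forall u\in\mathcal T(W).\tag{10}$$

*Proof* Start with $X=\{e_1,\dots,e_r\}$ and $M=I/r$. As long as some $u\in\mathcal T(W)$ violates (10), add $u$ to $X$ and replace $M$ by $(rM+uu^T)/(r+1)$. The new matrix $W'$ satisfies $W'\succeq\frac r{r+1}(W+uu^T/r)$. Therefore

$$\det W'\ge\frac1e\Bigl(1+\frac{\langle u,W^{-1}u\rangle}r\Bigr)\det W>2\det W .$$

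Initially $W=(\theta+1/r)I$, and by (9) we always have $W\preceq(\theta+400r^2)I$. So there are at most $r\log_2(400r^3)$ steps. The added points come from vertices of $C$, so all matrices which occur have polynomial length. $\square$

We can now produce a single list of feasible points which serves all seminorms at once.

**Theorem 9** *Given $C$ and $L$, one can compute a finite set $F\subset C$ such that, for every seminorm $\gamma$ on $\mathbb R^r$ and every $c\in\mathbb R^r$,*

$$\max_{x\in C}\gamma(Lx-c)\le O(r^{3/4}\log^{1/4}m)\,\max_{x\in F}\gamma(Lx-c).$$

*The implied constant is absolute.*

*Proof* The statement is invariant under changes of coordinates in $\mathbb R^r$, so we may take $L$ normalized. Let $\mathcal T(W):=\{L(x-x')\}$, where $x,x'$ are given by Corollary 4(ii) for $Q=L^TW^{-1}L$ and $k=1$. Apply Lemma 8 with $\theta=0$. By (10) and Corollary 4(ii),

$$\langle u,M^{-1}u\rangle\le80r\rho_1=:\kappa^2\qquad\forall u\in K.$$

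For $u\in K$ and $y\in\mathbb R^r$ it follows that

$$\langle u,y\rangle\le\kappa\,\langle y,My\rangle^{1/2}\le\kappa\max_{v\in X}|\langle v,y\rangle|.$$

By separation, $K\subset\kappa\operatorname{conv}(X\cup-X)$.

Let $F$ consist of the points $x,x'$ in the representations $L(x-x')$ of the elements of $X$, and put $V:=\max_{x\in F}\gamma(Lx-c)$. Then $\gamma\le2V$ on $X$, and so $\gamma\le2\kappa V$ on $K$. Comparing $x\in C$ with any point of $F$ gives $\gamma(Lx-c)\le(1+2\kappa)V$. Finally, $\kappa=O(r^{3/4}\ell^{1/4})$. $\square$

## 4 Maximization in the nonconvex quadratic case

For indefinite $Q$ the problem is essentially bilinear. We apply Proposition 1 to both arguments of the bilinear form.

**Theorem 10** *Let $f(x)=\langle x,Qx\rangle+\langle g,x\rangle$, where $Q$ is any symmetric matrix of rank $r\ge1$. One can compute an $O(r^{2/3}\log^{1/3}m)$-solution of $(P)$.*

*Proof* Form $L$ from $r$ independent rows of $Q$ and normalize it. Let $(z_0,S_0)$ and $p_i$ be as in Lemma 7. Then $Q=L^TJL$ for a rational, symmetric and invertible matrix $J$. Put

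$$\gamma(u):=\max_{v\in K}\langle u,Jv\rangle .$$

This value and a maximizer can be computed for each rational $u$. We will find $u\in K$ for which $\gamma(u)$ is within the claimed factor of $\max_K\gamma$.

Apply Proposition 1 to the matrix $JL$. It gives an admissible pair $(z_1,S_1)$, with $\nu_1:=\operatorname{tr}(JLS_1)>0$, and vectors $p_i'$ such that

$$JK\subset\operatorname{conv}\{\pm p'_1,\dots,\pm p'_m\},\qquad\|p_i'\|\le4\nu_1.\tag{11}$$

Apply Lemma 2 to the two pairs and to $A=JLS_1$. With $\tau:=\lceil2\sqrt\ell\rceil\le3\sqrt\ell$, the points

$$u_0:=2LS_0\xi/\tau=2\xi/\tau,\qquad u_1:=2LS_1\xi/\tau$$

belong to $K$. Since $K$ is symmetric, $\gamma(u_0)\ge|\langle u_0,Ju_1\rangle|\ge2\nu_1/\tau^2$. Consequently

$$\|p_i'\|\le18\ell\,\gamma(u_0).\tag{12}$$

Choose a power of two $\theta$ within a factor $2$ of $r^{1/3}\ell^{-4/3}$. For each of the $2m$ vectors $p\in\{p_i,p_i'\}$ and each positive definite $W$, let $u_p$ maximize $\langle W^{-1}p,\cdot\rangle$ on $K$. We take $u_p$ of the form $L(x-x')$ with $x,x'$ vertices. Let $\mathcal T(W)$ be the set of these points. Lemma 8 yields $X$, $M$ and $W=\theta I+M$. Set

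$$V:=\max\{\gamma(u)\mid u\in X\cup\{u_0\}\}.$$

Let $u,v\in K$. By the symmetry of $K$, the Cauchy–Schwarz inequality, (10) and $W\succeq\theta I$, each of the $2m$ vectors $p$ satisfies

$$|\langle W^{-1}p,u\rangle|\le\langle W^{-1}p,u_p\rangle\le\|p\|\sqrt{5r/\theta}.$$

By (9) and (11), $u$ is a convex combination of the $\pm p_i$, and $Jv$ is a convex combination of the $\pm p_i'$. Using the norm bounds in (9) and (12), we obtain

$$\langle u,W^{-1}u\rangle\le20r\sqrt{5r/\theta},\qquad\langle W^{-1}u,Jv\rangle\le18\ell V\sqrt{5r/\theta}.\tag{13}$$

Moreover $\langle Jv,MJv\rangle\le V^2$, because $|\langle x,Jv\rangle|\le\gamma(x)\le V$ for all $x\in X$.

Now use $W=\theta I+M$, the Cauchy–Schwarz inequality for $M$, the relation $M\preceq W$, and (13):

$$\begin{aligned}
\langle u,Jv\rangle&=\theta\langle W^{-1}u,Jv\rangle+\langle W^{-1}u,MJv\rangle\\
&\le\theta\langle W^{-1}u,Jv\rangle+\langle u,W^{-1}u\rangle^{1/2}\,V\\
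&\le\Bigl(18\ell\sqrt{5r\theta}+\sqrt{20r}\,(5r/\theta)^{1/4}\Bigr)V=:\kappa V .
\end{aligned}$$

By the choice of $\theta$, both terms of $\kappa$ are $O(r^{2/3}\ell^{1/3})$. Taking $v=\pm u$ shows that $\beta(Q)\le\kappa V$.

We have computed $u,v\in K$ with $\langle u,Jv\rangle=V$. The points $u^\pm:=(u\pm v)/2$ belong to $K$, with representations obtained by averaging those of $u$ and $\pm v$. They satisfy

$$\langle u^+,Ju^+\rangle-\langle u^-,Ju^-\rangle=V .$$

Hence one of them is $L(x-x')$ with $x,x'\in C$ and $|\langle x-x',Q(x-x')\rangle|\ge V/2\ge\beta(Q)/(2\kappa)$. Lemma 5 completes the proof. $\square$

We do not prove that the exponents above are optimal. The last result shows, however, that lowering the exponent $1/2$ in Theorem 6 would overcome a well-known obstacle in compressed sensing. A matrix $H$ has the *null space property of order $s$* if $\sum_{j\in I}|x_j|<\frac12\|x\|_1$ for all $x\in\ker H\setminus\{0\}$ and all index sets $I$ with $|I|\le s$.

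**Proposition 11** *Let $0<\delta<\frac12$. Suppose that $O(n^{1/2-\delta})$-solutions of $(P)$ can be computed for all convex quadratic $f$ whenever $m\le2n$. Then there is a polynomial-time algorithm which, given $H\in\{-1,1\}^{d\times2d}$, returns an integer $s\ge0$ such that $H$ has the null space property of order $s$. For a uniformly random $H$, the returned value is $\Omega(d^{1/2+\delta})$ with probability tending to $1$.*

*Proof* Consider the polytope

$$\Bigl\{(x,t)\in\ker H\times\mathbb R^{2d}\ \Big|\ -t\le x\le t,\ \sum_jt_j\le1\Bigr\}.$$

It has dimension between $3d$ and $4d$ and is given by $4d+1$ inequalities. The maximum of $\|x\|^2$ on it is

$$\sigma:=\max\{\|x\|^2\mid x\in\ker H,\ \|x\|_1\le1\}.$$

The assumed algorithm therefore gives a number $U$ with $\sigma\le U\le O(d^{1/2-\delta})\,\sigma$. For $x\in\ker H$ and $|I|\le s$ we have $\sum_{j\in I}|x_j|\le\sqrt{sU}\,\|x\|_1$. So we may return the largest integer $s<1/(4U)$. By Kashin's theorem [15] (see [3] for random sign matrices), $\sigma=O(1/d)$ with probability tending to $1$. $\square$

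The verifiable conditions of Juditsky and Nemirovski [14] cannot certify orders beyond $O(\sqrt d)$ for matrices of this shape, and we know of no polynomial-time method which does so for random matrices. For the related restricted isometry property, Ding et al. [8] give evidence that none exists. This suggests that the square root in Theorems 3 and 6 cannot be replaced by a smaller power in polynomial time. We do not know whether the exponent $2/3$ in Theorem 10 can be lowered to $1/2$.
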